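# What Unobserved Lost Sales Cost the Risk-Averse Multi-Product News-Vendor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a news-vendor who orders $n$ products on each of $T$ days, minimizes a mean-CVaR objective, and observes only sales. Demand is bounded, i.i.d. over days, and arbitrarily dependent across products, which share the same cost parameters. The loss is either the total cost or the net loss with a positive shortage penalty. We determine the minimax regret per day and product up to factors independent of $n$ and $T$. Without constraints, it is $T^{-1/2}$ for $T\le n^{2/3}$, then $(nT)^{-1/5}$ until $T=n^{3/2}$, and $T^{-1/3}$ afterwards. If total orders are limited to a fixed fraction, less than one, of the largest possible demand, and $n$ exceeds a constant, the last rate becomes $\{n(1+\log(T/n^{3/2}))\}^{-1/2}+1/n$. The worst-case regret then never vanishes, even for distributions whose optimal order leaves capacity unused. For a risk-neutral news-vendor the rate is $T^{-1/2}$ in all these cases.

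**Keywords:** news-vendor problem, conditional value-at-risk (CVaR), mean-risk model, censored demand, minimax regret

## 1 Introduction

Consider a manager who stocks many perishable products each morning. In the evening she knows what was sold, but not how many customers found an empty shelf. She wants to learn, from these records alone, how much to order.

If she maximizes expected profit, the missing information does little harm, because the marginal value of a unit depends only on whether it is sold. Huh and Rusmevichientong [13] use this fact to obtain an average regret of order $T^{-1/2}$ over $T$ days, which is the best possible even with full demand data. Shi, Chen and Duenyas [19] reach the same rate for many products with a shared capacity. See [2, 16] for finer comparisons, and [11, 15] for the case in which past orders are given and cannot be chosen.

A manager who fears bad days needs another objective. Gotoh and Takano [10] propose the conditional value-at-risk (CVaR) of the net loss or of the total cost. For known demand distributions, they solve the single-product case in closed form and reduce constrained multi-product mean-CVaR models to linear programs; see also [8]. Their closed form has a consequence for learning. When shortages are penalized, the optimal order is a weighted average of two demand quantiles, and one of them lies *above* the order. A manager who orders optimally never sees the data that justify her order. With several products, she cannot even tell which days were the bad ones.

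Existing guarantees for learning under CVaR do not cover this situation. Soma and Yoshida [20] obtain the rate $T^{-1/2}$ from complete samples, and Cardoso and Xu [6] assume that the realized loss is observed. Besbes and Rieger [3] show that risk aversion slows learning for one product with fully observed demand and no shortage penalty. Their effect comes from placing the randomness of the sample inside the risk measure, and it is absent under the criterion used here.

In this paper, we determine the cost of unobserved lost sales in the mean-CVaR models of [10], jointly in the number of products and the horizon. Table 1 gives the results under the assumptions of Section 2.

**Table 1: Order of the minimax regret per day and product**

| Horizon | Risk-neutral, or demand observed | Mean-CVaR, unconstrained | Mean-CVaR, shared capacity |
|---|---|---|---|
| $T\le n^{2/3}$ | $T^{-1/2}$ | $T^{-1/2}$ | $T^{-1/2}$ |
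| $n^{2/3}\le T\le n^{3/2}$ | $T^{-1/2}$ | $(nT)^{-1/5}$ | $(nT)^{-1/5}$ |
| $T\ge n^{3/2}$ | $T^{-1/2}$ | $T^{-1/3}$ | $(n\Lambda)^{-1/2}+n^{-1}$ |

Here $\Lambda:=1+\log(T/n^{3/2})$. The last two columns concern the total cost, or the net loss with a positive shortage penalty. The last column assumes that $n$ exceeds a constant. The first two rows hold for every spectral risk measure with bounded spectrum, other than the mean.

The policies attaining these rates overstock a random sample of products, in order to find out whether the day was a bad one. A large assortment makes this cheap. A shared capacity limits the sample, and no length of history fully makes up for that.

Several ingredients have precedents. The exponent $1/3$ is familiar from partial monitoring [7]. Estimating a loss by an inner sample is the idea of nested simulation [9] and of biased gradient methods [12]. Rates of the form $(n\log T)^{-1/2}+n^{-1}$ occur in the estimation of binomial mixtures [22]. Other tools are credited where they are used. Our main construction is a family of demand distributions in which some products hedge the unseen shortages of the others. It gives matching lower bounds against all adaptive policies. To our knowledge, the slower rates of Table 1 are new for the news-vendor problem.

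Section 2 describes the model. Section 3 develops the policy and the hard distributions, and settles the unconstrained problem. Section 4 treats the shared capacity, and Section 5 concludes.

## 2 News-Vendor Problem with Unobserved Lost Sales

### 2.1 Notation

We use the following symbols, with the cost parameters named as in [10].

- $\xi_i\in[0,1]$: daily demand for product $i\in\{1,\dots,n\}$
- $x_i\in[0,1]$: order quantity for product $i$
- $E>0$: cost per unsold unit
- $V>0$: margin per unit sold
- $s\ge0$: shortage penalty per unit, and $U:=V+s$.

Money is scaled so that $E+U=1$. The *total cost* of a product is $E[x-\xi]^++U[\xi-x]^+$, and its *net loss* is the total cost minus $V\xi$. Both have the form
$$L(x,\xi)=\max\{Ex-A\xi,\;D\xi-Ux\},$$
with $(A,D)=(E,U)$ for the total cost and $(A,D)=(E+V,s)$ for the net loss. Thus $A>0$ and $A+D=1$, and $D=0$ only for the net loss with $s=0$. The function $L$ is convex and 1-Lipschitz in $x$, and $|L|\le1$.

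The loss per product and the feasible set are
$$\mathcal L(\boldsymbol x,\boldsymbol\xi):=\frac1n\sum_iL(x_i,\xi_i),\qquad X_\kappa:=\Big\{\boldsymbol x\in[0,1]^n:\sum_ix_i\le\kappa n\Big\},$$
where $\kappa\in(0,1]$. The unconstrained problem is the case $\kappa=1$.

**Assumption 2.1** *The daily demand vectors are i.i.d. with an unknown distribution $F$ on $[0,1]^n$. After ordering $\boldsymbol x$, the manager observes only the sales $\min\{x_i,\xi_i\}$, $i=1,\dots,n$.*

### 2.2 Risk Measures

Let $\lambda$ be a probability measure on $[0,1)$ such that $\nu(d\beta):=\lambda(d\beta)/(1-\beta)$ is finite. Put $\varphi(v):=\nu([0,v])$, a bounded nondecreasing function with integral one. The associated spectral risk measure [1] is
$$\rho(Y):=\int\mathrm{CVaR}_\beta(Y)\,\lambda(d\beta)=\int_0^1\varphi(v)F_Y^{-1}(v)\,dv .$$

We call $\rho$ *risk-averse* if it is not the mean, and *of mean-CVaR type* if $\lambda$ has finite support. Up to scaling and an additive constant, the CVaR and weighted mean-CVaR objectives of [10] are those with $\lambda$ supported on $\{0,\beta\}$.

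For $|Y|\le1$, the formula of Rockafellar and Uryasev [18] gives
$$\rho(Y)=\min_{\alpha:[0,1)\to[-1,1]}\int\big\{(1-\beta)\alpha_\beta+\mathbb E[Y-\alpha_\beta]^+\big\}\,\nu(d\beta).\tag{1}$$
By the rearrangement inequality, every random variable $\Upsilon$ that is uniform on $(0,1)$ satisfies
$$\rho(Y)\ge\mathbb E[\varphi(\Upsilon)Y].\tag{2}$$
The objective $J_F(\boldsymbol x):=\rho(\mathcal L(\boldsymbol x,\boldsymbol\xi))$ is convex, and is 1-Lipschitz for the norm $\|\cdot\|_1/n$.

### 2.3 Regret

A policy chooses $\boldsymbol x^t\in X_\kappa$ on day $t$ from past observations, possibly at random. The minimax regret is
$$R_\kappa(n,T):=\inf_{\text{policies}}\ \sup_F\ \frac1T\sum_{t=1}^T\mathbb E\Big[J_F(\boldsymbol x^t)-\min_{X_\kappa}J_F\Big].$$

Throughout, $c,C,n_0$ and similar symbols denote positive constants that depend only on the loss function, $\rho$ and $\kappa$. The symbol $\asymp$ means equality up to such factors. We write KL and TV for the Kullback–Leibler divergence and the total variation distance. We use the chain rule for KL and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$; see [21].

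The following baseline is obtained by the usual two-point argument.

**Proposition 2.2** *One has $R_\kappa(n,T)\ge cT^{-1/2}$, even if demand is fully observed.*

**Proof.** Let all products have the same demand, equal to $0$ with probability $p$ and to $\kappa$ otherwise. By convexity, replacing all orders by their average $x$ does not increase the loss. For $x\in(D\kappa,\kappa)$, zero demand is the worse outcome, so the objective has slope $\int_{1-p}^1\varphi-U$.

Choose $p_0\in(0,1)$ at which this slope vanishes. Since $\int_0^{1-p_0}\varphi=1-U>0$, the function $\varphi$ is bounded away from zero near $1-p_0$. For $p=p_0\pm\epsilon$ the slopes therefore have opposite signs and size at least $c\epsilon$. An order on the wrong side of the midpoint of the interval loses at least $c\epsilon$.

The two demand histories have KL at most $CT\epsilon^2$. If $\epsilon$ is a small multiple of $T^{-1/2}$, their TV is at most $1/2$. On each day the two error probabilities then sum to at least $1/2$. $\square$

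## 3 Minimization of CVaR from Sales Data

### 3.1 A Policy That Overstocks a Sample of Products

Sales reveal a subgradient of $\mathcal L$. To use it in (1), the manager must also estimate whether the day's loss exceeded the threshold $\alpha_\beta$.

**Definition 3.1** *A $(k,M,\varepsilon)$-test, with $k,M\ge1$, is a randomized rule that reads a vector $\boldsymbol z\in[-1,1]^n$ on a set $I$ of at most $k$ coordinates, chosen independently of $\boldsymbol z$, and returns a number $\Psi\in[-M,M]$. It is required that for each $\boldsymbol z$, with average $\bar z$, some $\psi\in[0,1]$ satisfies*
$$|\mathbb E\Psi-\psi|\le\varepsilon,\qquad[\bar z]^+\le\psi\bar z+\varepsilon .$$

Reading all coordinates and returning $\mathbf 1\{\bar z>0\}$ is an $(n,1,0)$-test. Next, let $\hat z$ be the average of $k$ independent uniformly chosen coordinates. Then $\Psi=\mathbf 1\{\hat z>0\}$ is a $(k,1,k^{-1/2})$-test, because $[\bar z]^+-\Psi\bar z\le|\hat z-\bar z|$.

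**Proposition 3.2** *Suppose that a $(k,M,\varepsilon)$-test exists, and that $\kappa=1$ or $3k+2\le\kappa n$. Then, for every integer $1\le N\le T$,*
$$R_\kappa(n,T)\le C\Big(\frac M{\sqrt N}+\varepsilon+\frac{Nk}{nT}\Big).\tag{3}$$

**Proof.** We work in the Hilbert space $\mathbb R^n\times L^2(\nu)$, with inner product $\frac1n\sum_ix_ix_i'$ on the first factor. The closed convex set $\mathcal K:=X_\kappa\times\{\alpha:|\alpha|\le1\}$ has diameter at most $C$. Let $\Phi(\boldsymbol x,\alpha)$ be the integral in (1) for $Y=\mathcal L(\boldsymbol x,\boldsymbol\xi)$.

On each of the first $N$ days, the policy holds a point $(\boldsymbol x,\alpha)\in\mathcal K$ and proceeds as follows.

1. Start from the order $\boldsymbol x$. Draw the set $I$ of the test, and raise the orders in $I$ to $1$.
2. If $\kappa<1$ and $\sum_ix_i\ge2k+2$, form greedily from $\boldsymbol x$ two disjoint sets of products, each with $\sum x_i\in[k,k+1]$. Select one by an independent fair coin, and order nothing of its products outside $I$.
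3. Let $g_i:=E$ if $\xi_i<x_i$, and $g_i:=-U$ otherwise. If Step 2 was used, put $\hat g_i:=0$ on the selected set and $\hat g_i:=2g_i$ on the other set. Put $\hat g_i:=g_i$ for all remaining products.
4. Let $\Psi_\beta$ be the output of the test for $z_i=(L(x_i,\xi_i)-\alpha_\beta)/2$, using the same randomness for all $\beta$. Put
$$G:=\Big(\hat{\boldsymbol g}\int\Psi_\beta\,\nu(d\beta),\ \ (1-\beta-\Psi_\beta)_\beta\Big).$$
Move to the projection of $(\boldsymbol x,\alpha)-G/(M\sqrt N)$ onto $\mathcal K$.

The order placed is feasible and within $\ell_1$-distance $3k$ of $\boldsymbol x$. Sales reveal $\xi_i$ for $i\in I$, and reveal $g_i$ whenever at least $x_i$ is ordered. Hence $G$ is observable, and $\|G\|\le CM$.

The vector $\boldsymbol g$ is a subgradient of $\mathcal L(\cdot,\boldsymbol\xi)$ at $\boldsymbol x$. For any $(\boldsymbol x',\alpha')\in\mathcal K$, Definition 3.1 therefore gives
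$$[\mathcal L(\boldsymbol x,\boldsymbol\xi)-\alpha_\beta]^+-[\mathcal L(\boldsymbol x',\boldsymbol\xi)-\alpha'_\beta]^+\le\psi_\beta\big(\langle\boldsymbol g,\boldsymbol x-\boldsymbol x'\rangle-\alpha_\beta+\alpha'_\beta\big)+2\varepsilon .$$
Given the past and $\boldsymbol\xi$, the vector $\hat{\boldsymbol g}$ has mean $\boldsymbol g$ and is independent of the test. It follows that
$$\Phi(\boldsymbol x,\alpha)-\Phi(\boldsymbol x',\alpha')\le\mathbb E\big[\langle G,(\boldsymbol x-\boldsymbol x',\alpha-\alpha')\rangle\mid\text{past}\big]+C\varepsilon .$$

By the telescoping bound for projected gradient descent [23], these inner products sum over the $N$ days to at most $CM\sqrt N$. Take $(\boldsymbol x',\alpha')$ to minimize $\Phi$. Since $J_F(\boldsymbol x)\le\Phi(\boldsymbol x,\alpha)$, the $N$ iterates have average expected regret at most $C(M/\sqrt N+\varepsilon)$.

On the remaining days the policy orders the average of the iterates, which obeys the same bound by convexity. Steps 1 and 2 add at most $3k/n$ on each of $N$ days. $\square$

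**Corollary 3.3** *For every $n$ and $\kappa$, the minimax regret is of order $T^{-1/2}$ if demand is observed, if $D=0$, or if $\rho$ is the mean.*

**Proof.** Run the policy with $N=T$, omitting Steps 1 and 2. If $D=0$, then $L(x,\xi)=Ex-\min\{x,\xi\}$. In the first two cases the loss is thus observed, and we take $\Psi_\beta=\mathbf 1\{\mathcal L>\alpha_\beta\}$. In the third case we take $\alpha\equiv-1$ and $\Psi\equiv1$. Proposition 2.2 gives the lower bound. $\square$

### 3.2 Demand Distributions with Hidden Hedges

In this subsection, $D>0$ and $\rho$ is risk-averse. We need a standard fact of Kashin type [14].

**Lemma 3.4** *There is an absolute constant $c_0>0$ such that, whenever $1\le d\le c_0p$, some $H\in\{\pm1\}^{d\times p}$ has the following property: the set $\{H\boldsymbol y/p:\boldsymbol y\in[-1,1]^p\}$ contains the Euclidean ball of radius $1/4$ about the origin.*

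**Proof.** The support function of this set is the seminorm $f(\boldsymbol v)=\|H^\top\boldsymbol v\|_1/p$. Choose the signs independently at random. For a unit vector $\boldsymbol v$, the value $f(\boldsymbol v)$ is an average of $p$ independent sub-Gaussian variables, whose mean lies in $[1/\sqrt3,1]$ by Khintchine's inequality. So $f(\boldsymbol v)\in[1/2,11/10]$, except with probability $2e^{-cp}$.

For small $c_0$, some $H$ satisfies this on a $1/10$-net of the sphere with at most $21^d$ points. Then $f\le11/9$ on the sphere, and hence $f\ge1/2-11/90>1/4$ there. $\square$

**a) Demand levels.** Put $\kappa':=\kappa$ if $\kappa<1$, and $\kappa':=1/2$ otherwise. Fix $h>0$ so small that $x_0:=\kappa'-h/D$ satisfies $3h/A\le x_0\le1-5h/D$. Write $x_i=x_0+y_i$.

A product is *low* if $\xi_i=x_0-3h/A$, and *high at level* $l\in[1,5]$ if $\xi_i=x_0+lh/D$. We add the constant $(A-E)x_0=(U-D)x_0$ to $L$, which does not affect regret. Then
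$$L\ge3h+Ey_i\ \ \text{(low)},\qquad L=lh-Uy_i+[y_i-lh/D]^+\ \ \text{(high)}.\tag{4}$$
For $|y_i|\le h$, the first relation is an equality and the last term of the second vanishes.

A product is *probed* if $y_i\ge2h/D$. The sales of an unprobed product do not distinguish between high levels $l\ge2$. Put $a:=h/(D\kappa'+h)$. Probing requires $x_i\ge\kappa'+h/D$, so
$$\text{if }\kappa<1,\text{ every feasible order leaves at least }an\text{ products unprobed.}\tag{5}$$

**b) The distributions.** Let $n\ge n_0$ and $p:=\lfloor an/8\rfloor$. We use $2p$ *hedging products* and $n':=n-2p\ge3n/4$ *signal products*.

A *$(b,\eta)$-signal*, with $b,\eta>0$, is a random vector $\boldsymbol\omega\in[-1,1]^{n'}$ such that $\sum_i\omega_i=bW$, where $W$ takes odd integer values and
$$\mathbb P\{W>0\}\ge\frac{1+\eta}2,\qquad\mathbb P\{W>1\}\le\frac12 .\tag{6}$$
Fix such a signal and an integer
$$1\le d\le c_1\min\{n,\ n^2/b^2\},\tag{7}$$
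where $c_1$ is small enough to ensure $d\le c_0p$ and $b\sqrt d/p\le1/4$. Take $H$ from Lemma 3.4, and index the columns of $\tilde H:=(H,-H)$ by the hedging products.

For a small constant $\gamma>0$, let $z_0<z_1$ be the averages of $\varphi$ over $(0,\gamma/2)$ and $(1-\gamma/2,1)$. Put $w:=\gamma(z_0+z_1)/2$, and define $\tau_1,\tau_2$ by
$$w/2+(1-w)\tau_1=U,\qquad(1-w)\tau_2=U.\tag{8}$$
Take $\gamma$ so small that $w,\tau_1,\tau_2\in(0,1)$. If $\rho$ is of mean-CVaR type, we also require $\varphi$ to be constant on each of the two intervals.

For $\theta\in\{\pm1\}^d$, the distribution $F_\theta$ has two kinds of days.

- *Signal days* have probability $\gamma$. Draw $\boldsymbol\omega$, a uniform index $j\in\{1,\dots,d\}$ and a uniform sign $\sigma$, independently. Hedging product $i$ is low if $\sigma\tilde H_{ji}=1$, and high at level 3 otherwise. Signal product $i$ is high at level $3+\sigma\theta_j\omega_i$.
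- *Ordinary days* have probability $1-\gamma$. The hedging products are all low with probability $\tau_1$, and otherwise all high at level 3. Independently, the signal products are all low with probability $\tau_2$. Otherwise they are high, and their levels are a uniformly random arrangement of $\lfloor n'/2\rfloor$ ones, equally many fives, and at most one three.

**c) The regret of an order.** Let $q(\boldsymbol x)$ be the number of probed signal products, and put
$$u_j(\boldsymbol x):=\frac1{2n}\sum_{i\text{ hedging}}\tilde H_{ji}y_i,\qquad\delta:=\frac{hb}n .$$

**Lemma 3.5** *Suppose that $\rho$ is of mean-CVaR type, or that $W\equiv1$. Then $J_\theta:=J_{F_\theta}$ has a minimizer over $[0,1]^n$ with total order $nx_0<\kappa n$, and every $\boldsymbol x\in[0,1]^n$ satisfies*
$$J_\theta(\boldsymbol x)-\min J_\theta\ \ge\ c\,\frac{q(\boldsymbol x)}n+c\,\frac{\eta\delta}d\,\#\{j:\theta_ju_j(\boldsymbol x)\ge0\}.\tag{9}$$

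**Proof.** Let $Y_1$ and $Y_2$ be the sums of $y_i/n$ over the hedging and the signal products, respectively. On a signal day, the affine parts of (4) average to
$$3h+(\tfrac12-U)Y_1-UY_2+\sigma(u_j+\theta_j\delta W).$$
On an ordinary day their average has conditional mean $3h+(\tau_1-U)Y_1+(\tau_2-U)Y_2$.

We now choose $\Upsilon$ in (2), with the convention $\operatorname{sgn}0=1$. On signal days, $\sigma\operatorname{sgn}(u_j+\theta_j\delta W)$ is a fair sign. Using independent randomness, let $\Upsilon$ be uniform on $(1-\gamma/2,1)$ when this sign is positive, on $(0,\gamma/2)$ when it is negative, and on the remaining interval on ordinary days.

The terms in $Y_1$ and $Y_2$ cancel by (8). On an ordinary day, each probed signal product has level 1 with probability at least $(1-\tau_2)/3$, and its last term in (4) is then at least $h$. With $f(t):=\mathbb E|t+\delta W|$, we obtain
$$J_\theta(\boldsymbol x)\ge3h+\frac{\gamma(z_1-z_0)}{2d}\sum_jf(\theta_ju_j)+\frac{(1-w)(1-\tau_2)h}3\cdot\frac{q(\boldsymbol x)}n .\tag{10}$$
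By (6), the convex function $f$ is minimized at $-\delta$ and has slope at least $\eta$ on $(-\delta,0)$. Thus
$$f(t)\ge f(-\delta)+\eta\delta\,\mathbf 1\{t\ge0\}.$$

It remains to attain the value $3h+\gamma(z_1-z_0)f(-\delta)/2$. By Lemma 3.4 and (7), some $\boldsymbol y'\in[-h,h]^p$ satisfies $H\boldsymbol y'=-hb\,\theta$. Take $\boldsymbol y=(\boldsymbol y',-\boldsymbol y')$ on the hedging products and $y_i=0$ on the signal products. Then $Y_1=Y_2=0$ and $u_j=-\theta_j\delta$.

The loss is now $3h$ on ordinary days and $3h+\sigma\theta_j\delta(W-1)$ on signal days. If $W\equiv1$, it is constant and the value is attained. In general it exceeds $3h$ with probability at most $\gamma/2$, and falls below $3h$ with the same probability. For $\rho$ of mean-CVaR type these deviations receive exactly the weights $z_1$ and $z_0$, so the value is again attained. $\square$

**d) Reduction to testing.** We may give the manager more information than her sales. On an ordinary day she is shown the whole demand vector. On a signal day she is shown $j$, $\sigma$ and $\theta_j\omega_i$ for each probed signal product $i$. These data determine her sales.

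Let $\mathbb P_\theta$ be the law of the resulting history, and let $\mathcal N:=\sum_tq(\boldsymbol x^t)$. Assouad's argument [21] now gives the following.

**Proposition 3.6** *Assume the hypothesis of Lemma 3.5, and let $\bar N\in(0,\infty]$. Suppose that every policy with $\max_\theta\mathbb E_\theta\mathcal N\le\bar N$ has $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le1/2$ whenever $\theta$ and $\theta'$ differ in one coordinate. Then*
$$R_\kappa(n,T)\ge c\min\Big\{\frac{\bar N}{nT},\ \frac{\eta b}n\Big\}.$$

**Proof.** If $\mathbb E_\theta\mathcal N>\bar N$ for some $\theta$, use the first term of (9). Otherwise, fix $j$ and $t$, and pair the vectors $\theta$ that differ only in coordinate $j$. Within each pair, the probabilities of $\theta_ju_j(\boldsymbol x^t)\ge0$ sum to at least $1/2$. Averaging the second term of (9) over $\theta$ gives at least $c\eta\delta/4$ on every day. $\square$

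### 3.3 Minimax Regret without Constraints

Our signals are built from sign vectors whose sum is fixed but hard to read from a subset of the coordinates.

**Lemma 3.7** *Let $\boldsymbol\omega^\circ$ be uniform on the vectors in $\{\pm1\}^{m^2}$ with sum $m$, where $m\ge12$. Let $P_\pm$ be the laws of $q$ fixed coordinates of $\pm\boldsymbol\omega^\circ$. Put $P_0:=(P_++P_-)/2$ and $\Delta:=(P_+-P_-)/(P_++P_-)$.*

*(i) One has $\mathbb E_{P_0}\Delta^2\le144\,q/m^2$. In particular, $\mathrm{TV}(P_+,P_-)\le12\sqrt q/m$.*

*(ii) If $\epsilon>0$, $m^2-q\ge\epsilon m^2$ and $m\ge6/\epsilon$, then $\mathrm{TV}(P_+,P_-)\le1-\frac34e^{-24/\epsilon}$.*

**Proof.** The squared sum of all coordinates equals their number, so by symmetry distinct coordinates are orthogonal in $L^2$. The sum $t$ of the observed coordinates therefore satisfies $\mathbb E_{P_0}t^2=q$.

Let $r:=m^2-q$, and let $B_r(z)$ count the sign vectors of length $r$ with sum $z$. Then
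$$\frac{P_+}{P_-}=\frac{B_r(m-t)}{B_r(m+t)},\qquad\frac{B_r(z)}{B_r(z+2)}=1+\frac{2z+2}{r-z}.$$
Assume the hypotheses of (ii), and let $0\le t\le2m$. Passing from $|m-t|$ to $m+t$ takes at most $t$ steps of length two. In each step, $0\le2z+2\le6m$ and $r-z\ge\epsilon m^2/2$. By symmetry in $t$,
$$|\log(P_+/P_-)|\le\frac{12|t|}{\epsilon m}\qquad\text{for }|t|\le2m.\tag{11}$$
Chebyshev's inequality gives $P_0\{|t|\le2m\}\ge3/4$. On this event $\min\{P_+,P_-\}\ge e^{-24/\epsilon}P_0$, which proves (ii).

Part (i) is trivial if $q>m^2/2$. Otherwise, (11) with $\epsilon=1/2$ gives
$$|\Delta|=\big|\tanh\big(\tfrac12\log(P_+/P_-)\big)\big|\le12|t|/m .$$
This bound also holds for $|t|>2m$, since $|\Delta|\le1$. Now take second moments, and note that $\mathrm{TV}(P_+,P_-)=\mathbb E_{P_0}|\Delta|$. $\square$

**Theorem 3.8** *Let $D>0$ and let $\rho$ be risk-averse.*

*(i) If $T\le n^{3/2}$, then $R_1(n,T)\asymp T^{-1/2}+(nT)^{-1/5}$.*

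*(ii) If $T\ge n^{3/2}$ and $\rho$ is of mean-CVaR type, then $R_1(n,T)\asymp T^{-1/3}$.*

**Proof.** For the upper bound in (i), use (3) with the $(k,1,k^{-1/2})$-test and $k=N=\lceil\min\{T,(nT)^{2/5}\}\rceil$. For (ii), use the $(n,1,0)$-test and $N=\lceil T^{2/3}\rceil$.

For the lower bounds, first let $n\ge n_0$. Take an integer $m$ with $m_0\le m\le\sqrt{n'}$, where $m_0\ge12$ and $c_1m_0^2\ge1$. Let $W\in\{\pm1\}$ have mean $\eta\in(0,1]$ and be independent of $\boldsymbol\omega^\circ$. Form $\boldsymbol\omega$ by repeating each coordinate of $W\boldsymbol\omega^\circ$ exactly $\lfloor n'/m^2\rfloor$ times and padding with zeros. This is a $(b,\eta)$-signal with $n'/(2m)\le b\le n/m$, so $d:=\lfloor c_1m^2\rfloor$ satisfies (7).

Probing $q$ products reveals at most $q$ of the $m^2$ signs. On a signal day with index $j$, the revealed signs have law $(1+\theta_j\eta\Delta)P_0$. Let $\mathbb P_{\theta,j}$ be the law of the history when this is replaced by $P_0$; it does not depend on $\theta_j$. Since KL is at most the $\chi^2$-divergence, the chain rule and Lemma 3.7(i) give
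$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta,j})\le\frac{144\,\eta^2}{dm^2}\,\mathbb E_\theta\mathcal N .$$
The factor $1/d$ appears because the order is placed before the index is drawn.

By Pinsker's inequality and the triangle inequality, Proposition 3.6 applies with $\bar N=dm^2/(1152\eta^2)$. Hence, for every $\kappa$,
$$R_\kappa(n,T)\ge c\min\Big\{\frac{m^4}{\eta^2nT},\ \frac\eta m\Big\},\tag{12}$$
provided that $\eta=1$ or $\rho$ is of mean-CVaR type. We distinguish three cases.

**Case 1: $n\ge n_0$ and $T\le n^{3/2}$.** Since $(nT)^{1/5}\le\sqrt n$, we can take $m\asymp(nT)^{1/5}$ and $\eta=1$. Then (12) and Proposition 2.2 give (i).

**Case 2: $n\ge n_0$ and $T\ge n^{3/2}$.** Take $m=\lfloor\sqrt{n'}\rfloor$ and $\eta=\sqrt n\,T^{-1/3}$. Both terms of (12) are of order $T^{-1/3}$.

**Case 3: $n<n_0$.** In (i), $T$ is bounded and Proposition 2.2 suffices. For (ii), giving zero demand to all but one product reduces the claim to $n=1$, at the cost of a factor $n_0$.

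Choose $\beta\in(0,1)$ in the support of $\nu$. By continuity there are $0<v_1<\beta<v_2<1$ with $\int_{v_1}^{v_2}\varphi=U$. For $\theta=\pm1$ and small $\epsilon>0$, let the product be high at level 2 with probability $v_1+\theta\epsilon$, low with probability $v_2-v_1$, and high at level 4 otherwise.

For $|y|<h$, the low outcome has the middle loss. The slope of the objective is then $\int_{v_1+\theta\epsilon}^{v_2+\theta\epsilon}\varphi-U$, which has sign $\theta$ and size at least $c\epsilon$. For $h<y<2h$, the low outcome has the largest loss, and the slope is the positive constant $\int_{1-v_2+v_1}^1\varphi-U$. By convexity, an order with $\theta y\ge0$ loses at least $c\epsilon$, and a probe loses at least $c$.

Only probes carry information on $\theta$, and each contributes at most $C\epsilon^2$ to KL. Arguing as in Proposition 3.6, we get $R_1(1,T)\ge c\min\{1/(T\epsilon^2),\epsilon\}$. Take $\epsilon$ to be a small multiple of $T^{-1/3}$. $\square$

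## 4 Mean-CVaR Models with a Shared Capacity

Let $\kappa<1$. The manager can no longer stock every product fully on the same day, so the exact test used for long horizons is unavailable.

### 4.1 A More Accurate Test

The error $k^{-1/2}$ of the sampling test can be reduced at the price of a larger variance. We combine band-limited smoothing with the Poisson product estimator of an exponential; see [4] for the latter.

**Lemma 4.1** *For every integer $k\ge1$ and every $\ell\in[1,k]$, there is a $(6k,\ 2e^{3\ell},\ C/\sqrt{k\ell})$-test.*

**Proof.** Let $Y$ have density proportional to $(\sin(y/4)/y)^4$. It is symmetric and integrable, and its characteristic function $\chi$ vanishes outside $[-1,1]$. Its distribution function is therefore
$$\Gamma(y)=\frac12+\frac1\pi\int_0^1\chi(v)\sin(vy)\,\frac{dv}v .$$
Put $\Omega:=\sqrt{k\ell}$ and $\psi:=\Gamma(\Omega\bar z)$. By Markov's inequality,
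$$[\bar z]^+-\psi\bar z=|\bar z|\,\mathbb P\{Y>\Omega|\bar z|\}\le\mathbb E|Y|/\Omega .$$

Draw $K$ from the Poisson distribution with mean $k$. Let $Z_1,\dots,Z_K$ be independent uniformly chosen coordinates of $\boldsymbol z$, and define
$$\Pi(v):=\prod_{j=1}^K\Big(1+\frac{\mathrm iv\Omega Z_j}k\Big),\qquad\Psi^\circ:=\frac12+\frac1\pi\int_0^1\chi(v)\operatorname{Im}\Pi(v)\,\frac{dv}v .$$
The Poisson generating function gives $\mathbb E\,\Pi(v)=e^{\mathrm iv\Omega\bar z}$.

Put $S:=\sum_jZ_j/k$. From $|1+\mathrm it-e^{\mathrm it}|\le t^2/2$ we obtain, for $0\le v\le1$,
$$|\Pi(v)-e^{\mathrm iv\Omega S}|\le e^{v^2\ell K/(2k)}-1\le v^2e^{\ell K/(2k)} .$$
This justifies exchanging the expectation and the integral, so $\mathbb E\Psi^\circ=\psi$. It also gives
$$|\Psi^\circ|\le\Gamma(\Omega S)+e^{\ell K/(2k)}\le2e^{\ell K/(2k)} .$$

The test returns $\Psi^\circ$ if $K\le6k$. Otherwise it reads nothing and returns $0$. Its output is bounded by $2e^{3\ell}$, and its bias is at most
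$$2\,\mathbb E\big[e^{K/2};\,K>6k\big]\le2e^{-3k}\,\mathbb Ee^K=2e^{(e-4)k}\le2/\Omega .\qquad\square$$

### 4.2 Signals That No Partial Observation Reveals

The next lemma uses the duality between bounded indistinguishability and polynomial approximation [5]. It is a form of the fact that the majority function has linear approximate degree [17]. We prove the version that we need.

**Lemma 4.2** *For each $\epsilon\in(0,1)$ there are $\eta>0$ and $\ell_0$ with the following property. For every odd $\ell\ge\ell_0$ there is a random vector $\boldsymbol\zeta\in\{\pm1\}^\ell$ such that $W:=\sum_i\zeta_i$ satisfies (6), while $\boldsymbol\zeta_I$ and $-\boldsymbol\zeta_I$ have the same law whenever $|I|\le(1-\epsilon)\ell$.*

**Proof.** Let $r$ be the largest odd integer not exceeding $\epsilon\ell/4$, so that $r\ge\epsilon\ell/8$ for large $\ell$. The function $\sin(r\arcsin t)$ is an odd polynomial of degree $r$. Hence
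$$Q(z):=\int_z^\ell\frac{\sin^4(r\arcsin(t/\ell))}{t^3}\,dt$$
is an even polynomial of degree $4r-2<\epsilon\ell$. It is nonnegative and nonincreasing on $[0,\ell]$.

Since $Q(z)\le1/(2z^2)$, we have $Q(1)+Q(3)+\dots+Q(\ell)\le1$. For $1\le t\le3$, the angle $r\arcsin(t/\ell)$ is at most $\pi/2$, so its sine is at least $2rt/(\pi\ell)$. Therefore
$$Q(1)-Q(3)\ge4\Big(\frac\epsilon{4\pi}\Big)^4=:\eta .$$

Give each sign vector a probability proportional to $Q(W)\,\mathbf 1\{W\equiv1\bmod4\}$. The residue of $W$ modulo 4 is determined by $\prod_i\zeta_i$. The mass functions of $\boldsymbol\zeta$ and $-\boldsymbol\zeta$ thus differ by a multiple of $Q(W)\prod_i\zeta_i$. Every monomial in the multilinear expansion of this function has degree greater than $(1-\epsilon)\ell$. Each contains a variable outside $I$, and so vanishes when those variables are summed out. This proves the claim on marginals.

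The variable $W$ takes the values $1,-3,5,-7,\dots$. Their probabilities $\pi_1,\pi_3,\pi_5,\dots$ are proportional to $Q(z)B_\ell(z)$, $z=1,3,5,\dots$, and are nonincreasing. Hence $\mathbb P\{W>1\}\le\mathbb P\{W<0\}$, and
$$\mathbb P\{W>0\}-\mathbb P\{W<0\}\ge\pi_1-\pi_3\ge\frac{Q(1)-Q(3)}{Q(1)+Q(3)+\dots+Q(\ell)}\ge\eta .$$
These two inequalities give (6). $\square$

### 4.3 Minimax Regret under the Capacity

**Theorem 4.3** *Let $D>0$, let $\rho$ be risk-averse, and let $\kappa<1$. There is a constant $n_0$ such that the following hold for $n\ge n_0$.*

*(i) If $T\le n^{3/2}$, then $R_\kappa(n,T)\asymp T^{-1/2}+(nT)^{-1/5}$.*

*(ii) If $T\ge n^{3/2}$ and $\rho$ is of mean-CVaR type, then*
$$R_\kappa(n,T)\asymp\frac1{\sqrt{n\Lambda}}+\frac1n,\qquad\Lambda=1+\log\frac T{n^{3/2}} .$$
*The lower bound in (ii) already holds over distributions that have an unconstrained optimal order with $\sum_ix_i<\kappa n$.*

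**Proof.** Put $k_*:=\lfloor(\kappa n-2)/3\rfloor$, which is of order $n$.

**a) Part (i).** The lower bound is Case 1 in the proof of Theorem 3.8, which holds for every $\kappa$. For the upper bound, take $N=\lceil\min\{T,(nT)^{2/5}\}\rceil\le n$. Apply (3) with the $(k,1,k^{-1/2})$-test for $k=\min\{N,k_*\}\asymp N$.

**b) The upper bound in (ii).** Use Lemma 4.1 and (3) with
$$k=\lfloor k_*/6\rfloor,\qquad\ell=\min\{k,\max\{1,\Lambda/8\}\},\qquad N=\lceil T/\sqrt{k\ell}\,\rceil .$$
We have
$$e^{6\ell}(k\ell)^{3/2}\le e^{8\ell}n^{3/2}\le e^{8+\Lambda}n^{3/2}=e^9T .$$
Each term of (3) is therefore at most $C/\sqrt{k\ell}$, which is of the stated order.

**c) The lower bound $1/n$.** Let $\ell$ be the largest odd integer not exceeding $n'$. Take $\boldsymbol\zeta$ from Lemma 4.2 with $\epsilon=a/2$, and pad it with a zero if necessary. This is a $(1,\eta)$-signal, and we take $d=1$.

By (5), at least $an-2p-1\ge a\ell/2$ of its $\ell$ coordinates are unprobed on every day. The history thus has the same law for $\theta=1$ and $\theta=-1$. Proposition 3.6 with $\bar N=\infty$ gives $R_\kappa(n,T)\ge c/n$.

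**d) The lower bound $(n\Lambda)^{-1/2}$.** We encode each sign of $\boldsymbol\zeta$ in a block of products. Put
$$p_0:=\tfrac34e^{-96/a},\qquad\epsilon:=ap_0/8 .$$
Let $\ell$ be the least odd integer with $\ell\ge C_1\Lambda$, where $C_1$ is a large constant, and let $m:=\lfloor\sqrt{n'/\ell}\rfloor$. If $m<24/a$, then $\Lambda\ge cn$ and part c) suffices. So assume $m\ge24/a$.

Take $\boldsymbol\zeta\in\{\pm1\}^\ell$ from Lemma 4.2 for this $\epsilon$. Independently, take independent copies $\boldsymbol\omega^\circ_1,\dots,\boldsymbol\omega^\circ_\ell$ of the vector in Lemma 3.7. Then
$$\boldsymbol\omega:=(\zeta_1\boldsymbol\omega^\circ_1,\dots,\zeta_\ell\boldsymbol\omega^\circ_\ell,0,\dots,0)$$
is an $(m,\eta)$-signal. Since $m^2\le n$, the choice $d:=\lfloor c_1n\rfloor$ satisfies (7).

Fix a feasible order that probes $q$ signal products, of which $q_i$ lie in block $i$. Let $t_i$ be the TV distance between the two laws $P_\pm$ of the probed part of that block. These laws share a common component of mass $1-t_i$. We may therefore generate the observation as follows.

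Independently of $\boldsymbol\zeta$ and of the other blocks, block $i$ is *erased* with probability $1-t_i$. An erased block is drawn from the common component. Any other block is drawn from the residual law belonging to the sign $\theta_j\zeta_i$.

Condition on the set of erased blocks. If it has at least $\epsilon\ell$ members, Lemma 4.2 shows that the law of the observation does not depend on $\theta_j$. The TV distance between the observations for $\theta_j=\pm1$ is thus at most
$$\pi^*:=\mathbb P\{\text{fewer than }\epsilon\ell\text{ blocks are erased}\}.$$
We bound $\pi^*$ in two ways.

First, there are at most $an/4$ hedging products, and at most $\ell(2m+1)\le3n/m\le an/4$ padded coordinates. By (5), at least $an/2\ge a\ell m^2/2$ products inside the blocks are unprobed. Hence at least $a\ell/4$ blocks each have at least $am^2/4$ unprobed products. By Lemma 3.7(ii), each such block is erased with probability at least $p_0$. The expected number of erasures is then at least $2\epsilon\ell$, and Chernoff's bound gives $\pi^*\le e^{-\epsilon\ell/4}$.

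Second, for large $C_1$ the event defining $\pi^*$ requires at least four blocks not to be erased. Lemma 3.7(i) and the Cauchy–Schwarz inequality give
$$\pi^*\le\Big(\sum_it_i\Big)^4\le\Big(\frac{144\,\ell q}{m^2}\Big)^2\le\Big(\frac{C\ell^2q}n\Big)^2 .$$

The geometric mean of the two bounds yields $\pi^*\le C(q/n)\,e^{-\epsilon\ell/16}$.

Now let $\theta$ and $\theta'$ differ only in coordinate $j$, and couple the two histories day by day until they first differ. They can separate only on a signal day with index $j$, so
$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\frac{Ce^{-\epsilon\ell/16}}{dn}\,\mathbb E_\theta\mathcal N .$$
Proposition 3.6 applies with $\bar N=c\,n^2e^{\epsilon\ell/16}$ and gives
$$R_\kappa(n,T)\ge c\min\Big\{\frac{ne^{\epsilon\ell/16}}T,\ \frac1{\sqrt{n\ell}}\Big\}.$$
For $C_1\ge16/\epsilon$, the first term is at least $ne^\Lambda/T\ge n^{-1/2}$. Since $\ell\asymp\Lambda$, the bound follows.

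The last assertion of the theorem follows from Lemma 3.5. $\square$

## 5 Concluding Remarks

When shortages are penalized, a mean-CVaR news-vendor must pay for information that a risk-neutral one does not need. We have determined the order of this cost for every horizon, both without constraints and, for $n\ge n_0$, under a shared capacity.

The results have two practical readings. First, sales data match full demand data in worst-case rate only while $T=O(n^{2/3})$. Second, little information is missing. Since
$$L(x,\xi)=Ex-\min\{x,\xi\}+D\xi ,$$
sales and the day's *total* unmet demand determine $\mathcal L$. By the proof of Corollary 3.3, recording that one number each day restores the rate $T^{-1/2}$, with or without a capacity.

Some questions remain open. The hard distributions rely on dependence between products, and independent demands may admit better rates. We have not determined how the constants depend on the confidence level $\beta$. Finally, for $T\ge n^{3/2}$ our upper bounds hold for all bounded spectra, but the matching multi-product lower bounds are proved only for risk measures of mean-CVaR type.

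## References

[1] Acerbi, C. (2002), Spectral measures of risk: a coherent representation of subjective risk aversion, *Journal of Banking & Finance*, 26, 1505–1518.

[2] Besbes, O. and Muharremoglu, A. (2013), On implications of demand censoring in the newsvendor problem, *Management Science*, 59, 1407–1424.

[3] Besbes, O. and Rieger, A. (2026), Beyond expected profit: how risk aversion alters learning in the data-driven newsvendor, arXiv:2611.04310.

[4] Beskos, A., Papaspiliopoulos, O., Roberts, G.O. and Fearnhead, P. (2006), Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes, *Journal of the Royal Statistical Society B*, 68, 333–382.

[5] Bogdanov, A., Ishai, Y., Viola, E. and Williamson, C. (2016), Bounded indistinguishability and the complexity of recovering secrets, *Proceedings of CRYPTO*.

[6] Cardoso, A.R. and Xu, H. (2019), Risk-averse stochastic convex bandit, *Proceedings of AISTATS*; arXiv:1810.00737.

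[7] Cesa-Bianchi, N., Lugosi, G. and Stoltz, G. (2006), Regret minimization under partial monitoring, *Mathematics of Operations Research*, 31, 562–580.

[8] Choi, S., Ruszczyński, A. and Zhao, Y. (2011), A multiproduct risk-averse newsvendor with law-invariant coherent measures of risk, *Operations Research*, 59, 346–364.

[9] Gordy, M.B. and Juneja, S. (2010), Nested simulation in portfolio risk measurement, *Management Science*, 56, 1833–1848.

[10] Gotoh, J. and Takano, Y. (2005), The downside risk-averse news-vendor minimizing conditional value-at-risk, Discussion Paper 1114, Department of Social Systems and Management, University of Tsukuba.

[11] Hssaine, C. and Sinclair, S.R. (2024), The data-driven censored newsvendor problem, arXiv:2412.01763.

[12] Hu, Y., Zhang, S., Chen, X. and He, N. (2020), Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning, *Proceedings of NeurIPS*.

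[13] Huh, W.T. and Rusmevichientong, P. (2009), A nonparametric asymptotic analysis of inventory planning with censored demand, *Mathematics of Operations Research*, 34, 103–123.

[14] Kashin, B.S. (1977), Diameters of some finite-dimensional sets and classes of smooth functions, *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 41, 334–351.

[15] Kumar, R. and Mouchtaki, O. (2026), What is the value of censored data? An exact analysis for the data-driven newsvendor, arXiv:2602.16842.

[16] Lugosi, G., Markakis, M.G. and Neu, G. (2017), On the hardness of inventory management with censored demand data, arXiv:1710.05739.

[17] Paturi, R. (1992), On the degree of polynomials that approximate symmetric Boolean functions, *Proceedings of STOC*.

[18] Rockafellar, R.T. and Uryasev, S. (2002), Conditional value-at-risk for general loss distributions, *Journal of Banking & Finance*, 26, 1443–1471.

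[19] Shi, C., Chen, W. and Duenyas, I. (2016), Nonparametric data-driven algorithms for multiproduct inventory systems with censored demand, *Operations Research*, 64, 362–370.

[20] Soma, T. and Yoshida, Y. (2020), Statistical learning with conditional value at risk, arXiv:2002.05826.

[21] Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*, Springer.

[22] Vinayak, R.K., Kong, W., Valiant, G. and Kakade, S. (2019), Maximum likelihood estimation for learning populations of parameters, *Proceedings of ICML*.

[23] Zinkevich, M. (2003), Online convex programming and generalized infinitesimal gradient ascent, *Proceedings of ICML*.
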